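\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\wt}{\widehat}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}

\title{Learning From Noisy Singly-labeled Data:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier trained on crowdsourced labels can grade the workers who supplied them, and the grades can be used to retrain the classifier. Khetan, Lipton and Anandkumar turned this idea into an algorithm, Model Bootstrapped EM (MBEM), and stated bounds on its excess risk and on the error of its confusion matrices. We consider two questions: (1) How simply can these bounds be proved? (2) When are they true? Our proof uses one affine identity for the learning step and one signed sum for the estimation step, and it needs no lower bound on the sample size. It gives the published bounds under the assumption with which MBEM is introduced, that some hypothesis fits the true labels. The published statement also allows a best-in-class risk of up to $1/4$. We show that in this generality it is false, even with a single perfect worker. The same short proof gives two repairs that need no assumption on that risk: an explicit additional term for MBEM, and the published bounds unchanged once the soft labels are centered.
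\end{abstract}

\section{Introduction}
When every example is annotated only once, workers cannot be checked against one another. They can still be checked against a model. The MBEM algorithm of \citet{khetan} alternates between training a classifier on weighted labels and estimating each worker's confusion matrix from the classifier's predictions. Their Theorem 4.1 bounds the error of both outputs after two rounds, and it underlies their advice to spend a fixed budget on many singly labeled examples.

The original proof has a lemma for each of the two steps. The first compares the clean and weighted risks through an expansion over all patterns of worker responses. The second controls a random ratio through five auxiliary counts, three deviation bounds and a perturbation inequality. Its denominator must then be kept away from zero, which brings in side conditions on the sample size.

\textbf{This paper gives} a shorter argument for each step. For learning, we summarize an example's annotations by one number, whose conditional mean is an affine function of the true label. The risk bound then takes one display. For estimation, we clear the denominator, so that an estimate is too large only if a single sum has the wrong sign. No denominator has to be estimated, and the side conditions disappear. Like the original, our proof takes the classical VC deviation bound and standard concentration as given.

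The intercept of the affine function exposes a term that the original proof loses. Let $R^*$ be the smallest risk in the hypothesis class. Section 4 of \citet{khetan} opens by assuming that some hypothesis fits the true labels, but the theorem in that section asks only for $R^*\le 1/4$. Under the first assumption we prove the theorem in full. Under the second alone it cannot be proved, because both of its conclusions are false (Section~\ref{sec:examples}). For arbitrary $R^*$ we prove it with the missing term restored. We also prove it as published, for arbitrary $R^*$, after a one-line change to the algorithm.

\section{Related Work}
The worker model is due to \citet{dawid}, and \citet{zhang} analyze EM for it when examples have several labels. The algorithm studied here, the measures $\alpha$ and $\beta_\epsilon$ of worker quality, and the division of the analysis into two alternating lemmas all come from \citet{khetan}. We use neither of their lemmas. We know of no other proof of their theorem and of no earlier counterexample to it.

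Our learning step draws on the theory of label noise, which goes back to \citet{angluin}. \citet{natarajan} relate class-conditional noise to cost-sensitive classification. \citet{manwani} show that minimizing the $0$-$1$ risk tolerates non-uniform noise when $R^*=0$. For general $R^*$, \citet{ghosh} bound the clean risk of the population minimizer by $R^*/(1-2\eta_{\max})$, where $\eta_{\max}$ is the largest noise rate. Lemma~\ref{lem:learn} is a finite-sample, soft-label form of this comparison that keeps track of the asymmetry between the classes.

Centering is also a known idea. The balanced error is immune to class-conditional noise \citep{blum,menon}. For balanced classes, this is exploited by the peer loss of \citet{liu} and the reweighted risk of \citet{bakshi}. On hard labels, our centered objective has the same optimizers as theirs under the $0$-$1$ loss. We only observe that it supplies what MBEM lacks. Finally, replacing a ratio by a linear combination of its numerator and denominator is a classical device \citep{fieller}.

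\section{Problem Formulation}
We work in the setting of the original theorem. The examples $(X_i,Y_i)$, $i\in[n]$, are i.i.d.\ copies of $(X,Y)$, and $Y$ is known to be uniform on $\{\pm1\}$. Each example is labeled by $r$ workers drawn uniformly with replacement from a pool of $m$, for a total of $N=nr$ annotations. Worker $a$ has a $2\times2$ row-stochastic confusion matrix $\pi^{(a)}$. Given all the examples, the worker--label pairs $(w_{ij},Z_{ij})$, $i\in[n]$, $j\in[r]$, are independent, and
\begin{equation}\label{eq:model}
\mathbb{P}\big[w_{ij}=a,\ Z_{ij}=s \mid \text{examples}\big]=\pi^{(a)}_{Y_i s}/m .
\end{equation}
The learner sees everything except the $Y_i$. We write $Z=(Z_1,\dots,Z_r)$ and $w=(w_1,\dots,w_r)$ for the annotations of a generic example, and $\|\wt\pi-\pi\|_\infty=\max_{a,k,s}|\wt\pi^{(a)}_{ks}-\pi^{(a)}_{ks}|$.

The hypothesis class $\F$ consists of $\{\pm1\}$-valued functions and has finite VC dimension $V\ge1$. The usual measurability conventions apply. The risk of $f$ is $R(f)=\mathbb{P}[f(X)\ne Y]$, and $f^*\in\F$ attains the minimum risk $R^*$. Inside expectations we abbreviate $f(X)$ to $f$. Thus
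\begin{equation}\label{eq:risk}
\E[Yf]=1-2R(f),\qquad \E|f-Y|=2R(f).
\end{equation}

\section{Algorithm}
As in the original analysis, each step uses a fresh block of $n/4$ examples. We write $\Eh$ for the average over the current block.

\subsection{Learning with noisy labels}
A \emph{soft label} is a function $S=S(Z,w)\in[-1,1]$. It assigns weight $(1+yS)/2$ to class $y$, so the weighted $0$-$1$ loss of $f$ is $(1-Sf(X))/2$. MBEM minimizes the average of this loss. We treat that rule together with a centered variant:
\begin{equation}\label{eq:erm}
\wt f\in\arg\max_{f\in\F}\Eh[Sf]\quad\text{(MBEM)},\qquad
\wt f\in\arg\max_{f\in\F}\Eh\big[(S-\Eh S)f\big]\quad\text{(centered MBEM)}.
\end{equation}
Two soft labels are used: the weighted majority vote, and the posterior mean of $Y$ under estimated matrices $\wt\pi$. They are
\begin{equation}\label{eq:soft}
S_{\rm mv}=\frac1r\sum_{j=1}^r Z_j,\qquad
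S_{\wt\pi}=\frac{L_{+1}-L_{-1}}{L_{+1}+L_{-1}},\quad\text{where } L_y=\prod_{j=1}^r\wt\pi^{(w_j)}_{yZ_j}.
\end{equation}
We set $S_{\wt\pi}=0$ if its denominator vanishes.

\subsection{Estimating annotator noise}
Given a classifier $f$, the confusion matrices are estimated as though its predictions were correct:
\begin{equation}\label{eq:conf}
\wt\pi^{(a)}_{ks}=\frac{\sum_{i,j}\I[w_{ij}=a,\ f(X_i)=k,\ Z_{ij}=s]}{\sum_{i,j}\I[w_{ij}=a,\ f(X_i)=k]} .
\end{equation}
The sums run over the $N/4$ annotations of the block. A row with no observations is set to $(1/2,1/2)$.

\subsection{Iterative Algorithm}
Start from $S_1=S_{\rm mv}$. In round $t=1,2$, learn $\wt f_t$ from $S_t$ by \eqref{eq:erm}, estimate $\wt\pi_t$ from $\wt f_t$ by \eqref{eq:conf}, and put $S_{t+1}=S_{\wt\pi_t}$. Return $\wt f=\wt f_2$ and $\wt\pi=\wt\pi_2$.

\subsection{Performance Guarantees}\label{sec:theory}
In our notation, the measures of worker quality of \citet{khetan} are
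\[
\alpha=\frac1m\sum_{a=1}^m\max_{y}\pi^{(a)}_{y,-y},\qquad
\beta_{\wt\pi}=\E_w\max_y\,\E\Big[\frac{1-yS_{\wt\pi}}2\;\Big|\;Y=y,\,w\Big],
\]
and $\beta_\epsilon$, which is any upper bound on $\beta_{\wt\pi}$ over all $\wt\pi$ with $\|\wt\pi-\pi\|_\infty\le\epsilon$. For $0<\delta<1$ and a constant $C$, put
\[
\Delta=C\sqrt r\,\bigg(\sqrt{\frac VN}+\sqrt{\frac{\log(1/\delta)}N}\bigg),\qquad
\sigma=\sqrt{\frac{m\log(2^6m/\delta)}{N}} .
\]
Below, $\E S_t$ is the mean of the soft label on a new example, with the earlier blocks held fixed.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ for which the following holds. Consider any of the cases
\begin{enumerate}
\item[(a)] MBEM with $R^*=0$, and $\Delta_1=\Delta_2=\Delta$;
\item[(b)] centered MBEM with any $R^*$, and $\Delta_1=\Delta_2=\Delta$;
\item[(c)] MBEM with any $R^*$, and $\Delta_t=\Delta+2|\E S_t|R^*$ for $t=1,2$.
\end{enumerate}
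Define
\[
\gamma=R^*+\frac{\Delta_1}{1-2\alpha},\quad \epsilon=2^4\gamma+2^8\sigma,\qquad
\gamma_1=R^*+\frac{\Delta_2}{1-2\beta_\epsilon},\quad \epsilon_1=2^4\gamma_1+2^8\sigma,
\]
where $\alpha,\beta_\epsilon<1/2$. Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
R(\wt f)-R^*\le\frac{\Delta_2}{1-2\beta_\epsilon}
\qquad\text{and}\qquad
\|\wt\pi-\pi\|_\infty\le\epsilon_1 .
\end{equation}
\end{theorem}

In cases (a) and (b), the bounds \eqref{eq:main} are exactly the published ones, once the misprint $\log(2^6m\delta)$ in the original $\epsilon$ is read as $\log(2^6m/\delta)$. The requirement $\alpha,\beta_\epsilon<1/2$ is implicit there, since the denominators must be positive. We need neither $R^*\le1/4$ nor the two lower bounds on $N$. The published bounds also hold for unmodified MBEM whenever $R^*\le\Delta$, with $3C$ in place of $C$. This covers the weaker reading of the opening assumption, in which the hypothesis that fits the true labels may depend on the sample.

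The additional term in case (c) is often small. We have $\E S_1=0$ when the average error rates on the two classes are equal, and $|\E S_2|\le2r\epsilon$ on the event of the theorem. Moreover, if $\alpha,\beta_\epsilon\le3/8$, the published bound on $\|\wt\pi-\pi\|_\infty$ holds for unmodified MBEM with any $R^*$. Appendix~\ref{app:remarks} verifies these remarks.

\section{Counterexamples}\label{sec:examples}
This section shows that case (c) would be false with $\Delta_1=\Delta_2=\Delta$. The proof of Theorem~\ref{thm:main} does not depend on it.

The faulty step is in the proof of Lemma A.1 of \citet{khetan}. With $D=\I[\wt f(X)\ne Y]-\I[f^*(X)\ne Y]$, it passes from class-wise bounds $\beta(y)\le\beta$ to $\E[\beta(Y)D]\le\beta\,\E D$. This does not follow, because $D$ can be negative when $R^*>0$.

Both examples have $m=r=1$ and $\F=\{f,g\}$. We fix $\delta$, $C$ and a small $\theta>0$, and let $N\to\infty$, so the published conditions on $N$ are eventually met. Statements about the algorithm hold with probability tending to one, by the law of large numbers. With $A=\wt\pi_{+-}$ and $B=\wt\pi_{-+}$, Equation \eqref{eq:soft} gives the following values at $Z=\pm1$:
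\begin{equation}\label{eq:AB}
S_{\wt\pi}(+)=\frac{1-A-B}{1-A+B},\qquad S_{\wt\pi}(-)=-\frac{1-A-B}{1+A-B}.
\end{equation}

\paragraph{Excess risk}
Let the worker be perfect, so that $Z=Y$ and $\alpha=0$. For $\theta\le1/200$, take
\[
\begin{array}{c|ccc}
x&1&2&3\\\hline
\mathbb{P}[X=x,\,Y=+1]&\frac12-\theta&\theta&0\\[2pt]
\mathbb{P}[X=x,\,Y=-1]&2\theta&\theta+\theta^2&\frac12-3\theta-\theta^2\\[2pt]\hline
f(x)&+&-&-\\
g(x)&+&+&-
\end{array}
\]
Then $R^*=R(f)=3\theta$ and $R(g)=3\theta+\theta^2$. The first round sees clean labels and selects $f$. The estimates converge to $A=4\theta/(1+2\theta)$ and $B=2\theta/(1-2\theta)$, for which $A-B\ge\theta$. By \eqref{eq:AB}, in the limit $S_2(+)/|S_2(-)|\ge(1+\theta)/(1-\theta)$, and so
\[
\E[S_2(g-f)]=2\theta\big(S_2(+)-(1+\theta)|S_2(-)|\big)>0 .
\]
The second round therefore selects $g$, whose excess risk is $\theta^2$.

On the other hand, the published $\epsilon$ tends to $48\theta<1/4$. For any $A,B\le\epsilon$ we have
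$\beta_{\wt\pi}=\max\{B/(1-A+B),\,A/(1+A-B)\}\le\epsilon$.
So we may take $\beta_\epsilon=\epsilon$, and the published bound on the excess risk tends to zero. Estimating the class prior does not help: the limiting soft labels become $1-4\theta$ and $-(1-8\theta)$, and $g$ still wins. Case (c), with $|\E S_2|\le2\epsilon$, gives a limiting bound of $O(\theta^2)$, so its additional term has the right order here.

\paragraph{Confusion matrices}
Let $\pi_{+-}=0$ and $\pi_{-+}=\alpha=(1-\theta)/2$. Points $1,2,3$ have label $+1$ and masses $\frac12-2\theta,\theta,\theta$. Point $4$ has label $-1$ and mass $\frac12$. Take $f=(+,-,-,-)$ and $g=(+,+,-,+)$, so that $R^*=R(f)=2\theta$. A round selects $g$ if $\E[S\,\I[X\in\{2,4\}]]$ has a positive limit.

In the first round this quantity is $\theta-\theta/2>0$. The estimates based on $g$ are $B=1$ and $A\to(1+\theta)/(4-4\theta)<1/2$. Hence $S_2(-)=1$ and $S_2(+)\ge-1/3$, and in the second round the quantity is at least $(1+\theta)/4-(1+3\theta)/12=1/6$. Thus $g$ is selected again, and the final estimate $\wt\pi_{-+}=1$ is wrong by more than $1/2$.

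The published $\epsilon$ tends to $32\theta$. By continuity in \eqref{eq:AB}, the supremum of $\beta_{\wt\pi}$ over the $\epsilon$-ball tends to $1/3$ as $\theta,\epsilon\to0$. For small fixed $\theta$ we may therefore take $\beta_\epsilon=2/5$, and the published $\epsilon_1$ tends to $32\theta<1/2$.

\section{Conclusion}
The guarantees for MBEM follow from an affine identity and a tail bound for one signed sum. They hold as published when the hypothesis class fits the true labels. Otherwise MBEM can attribute the model's errors to the workers and then learn a biased classifier, an effect that centering removes. Centering relies on the uniform prior, and our analysis, like the original, uses fresh samples at each step. It would be useful to have an equally short analysis that reuses the data.

\begin{thebibliography}{99}
\bibitem[Angluin and Laird(1988)]{angluin}
D.~Angluin and P.~Laird. Learning from noisy examples. \emph{Machine Learning}, 2:343--370, 1988.

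\bibitem[Bakshi and Maity(2023)]{bakshi}
S.~Bakshi and S.~Maity. Bayes classifier cannot be learned from noisy responses with unknown noise rates. \emph{ICLR Tiny Papers}, 2023. arXiv:2304.06574.

\bibitem[Blum and Mitchell(1998)]{blum}
A.~Blum and T.~Mitchell. Combining labeled and unlabeled data with co-training. \emph{COLT}, 1998.

\bibitem[Dawid and Skene(1979)]{dawid}
A.~P. Dawid and A.~M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. \emph{Applied Statistics}, 28:20--28, 1979.

\bibitem[Fieller(1954)]{fieller}
E.~C. Fieller. Some problems in interval estimation. \emph{Journal of the Royal Statistical Society B}, 16:175--185, 1954.

\bibitem[Ghosh et~al.(2015)]{ghosh}
A.~Ghosh, N.~Manwani, and P.~S. Sastry. Making risk minimization tolerant to label noise. \emph{Neurocomputing}, 160:93--107, 2015. arXiv:1403.3610.

\bibitem[Khetan et~al.(2018)]{khetan}
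A.~Khetan, Z.~C. Lipton, and A.~Anandkumar. Learning from noisy singly-labeled data. \emph{ICLR}, 2018. arXiv:1712.04577.

\bibitem[Liu and Guo(2020)]{liu}
Y.~Liu and H.~Guo. Peer loss functions: Learning from noisy labels without knowing noise rates. \emph{ICML}, 2020. arXiv:1910.03231.

\bibitem[Manwani and Sastry(2013)]{manwani}
N.~Manwani and P.~S. Sastry. Noise tolerance under risk minimization. \emph{IEEE Transactions on Cybernetics}, 43:1146--1151, 2013.

\bibitem[McDiarmid(1989)]{mcdiarmid}
C.~McDiarmid. On the method of bounded differences. \emph{Surveys in Combinatorics}, 148--188, 1989.

\bibitem[Menon et~al.(2015)]{menon}
A.~K. Menon, B.~van Rooyen, C.~S. Ong, and R.~C. Williamson. Learning from corrupted binary labels via class-probability estimation. \emph{ICML}, 2015.

\bibitem[Natarajan et~al.(2013)]{natarajan}
N.~Natarajan, I.~S. Dhillon, P.~Ravikumar, and A.~Tewari. Learning with noisy labels. \emph{NIPS}, 2013.

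\bibitem[Vershynin(2018)]{vershynin}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, first edition, 2018.

\bibitem[Zhang et~al.(2014)]{zhang}
Y.~Zhang, X.~Chen, D.~Zhou, and M.~I. Jordan. Spectral methods meet EM: A provably optimal algorithm for crowdsourcing. \emph{NIPS}, 2014.
\end{thebibliography}

\appendix
\section*{Appendix}
\section{Proof of Theorem \ref{thm:main}}
We use two textbook results.
\begin{itemize}
\item \textbf{VC bound} \citep[Theorem 8.3.23]{vershynin}. For a class of $\{0,1\}$-valued functions of VC dimension $d\ge1$ and $p$ i.i.d.\ points, the expected supremum of the absolute difference between empirical and true means is at most $c\sqrt{d/p}$, where $c$ is universal.
\item \textbf{Bounded differences} \citep{mcdiarmid}. If a function of $p$ independent variables changes by at most $v$ when one variable changes, then it exceeds its mean by $u$ with probability at most $\exp(-2u^2/(pv^2))$. For averages this is Hoeffding's inequality.
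\end{itemize}
We need only one property of $\alpha$ and $\beta_\epsilon$. An average of maxima is at least the maximum of the averages, so
\begin{equation}\label{eq:quality}
\E[\,yS\mid Y=y\,]\ge1-2\beta\qquad\text{for } y=\pm1
\end{equation}
holds for $S_{\rm mv}$ with $\beta=\alpha$, and for $S_{\wt\pi}$ with $\beta=\beta_\epsilon$ whenever $\|\wt\pi-\pi\|_\infty\le\epsilon$. Each lemma below concerns one fresh block, and $C$ is a sufficiently large universal constant.

\begin{lemma}\label{lem:learn}
Let $S$ be a fixed soft label satisfying \eqref{eq:quality} with $\beta<1/2$. Put $b=\E S$ for MBEM and $b=0$ for centered MBEM. With probability at least $1-\delta/4$, the classifier \eqref{eq:erm} satisfies
\[
R(\wt f)-R^*\le\frac{\Delta+2|b|R^*}{1-2\beta}.
\]
\end{lemma}

\begin{lemma}\label{lem:conf}
Let $f$ be a fixed classifier and let $\eta\ge\max\{4(R(f)+\Delta),\,2^5\sigma\}$. With probability at least $1-\delta/4$, the estimate \eqref{eq:conf} satisfies $\|\wt\pi-\pi\|_\infty\le\eta$.
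\end{lemma}

In each case of the theorem, $\Delta_t$ is the numerator in Lemma~\ref{lem:learn} for round $t$. Apply the lemmas alternately to the four blocks, each time conditioning on the earlier blocks. We obtain in turn
\[
R(\wt f_1)\le\gamma,\qquad \|\wt\pi_1-\pi\|_\infty\le\epsilon,\qquad
R(\wt f_2)\le\gamma_1,\qquad \|\wt\pi_2-\pi\|_\infty\le\epsilon_1 .
\]
The first step uses $\beta=\alpha$ and the third uses $\beta=\beta_\epsilon$. The second is allowed because $\Delta\le\gamma$ gives $4(R(\wt f_1)+\Delta)\le8\gamma\le\epsilon$, and likewise the fourth. Each step fails with probability at most $\delta/4$. The last two inequalities are \eqref{eq:main}. \qed

\subsection{Proof of Lemma \ref{lem:learn}}
Let $U=S$ for MBEM and $U=S-\E S$ for centered MBEM, so that $|U|\le2$ and $\E U=b$. With probability at least $1-\delta/4$,
\begin{equation}\label{eq:vc}
\sup_{f\in\F\cup\{1\}}\big|\Eh[Uf]-\E[Uf]\big|\;\le\;8c\sqrt{2V/n}+\sqrt{32\log(4/\delta)/n}\;\le\;\Delta/2 .
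\end{equation}
Indeed, round each $U_i$ independently to $\pm2$, preserving its conditional mean. By Jensen's inequality this can only increase the expected supremum. After rounding, $Uf=2-4\,\I[f(X)\ne U/2]$, and these indicators form a class of VC dimension at most $V+1\le2V$. The VC bound gives the first term. Bounded differences for the unrounded supremum, with $v=16/n$, gives the second.

The objective in \eqref{eq:erm} is $\Eh[Uf]$ for MBEM and $\Eh[Uf]-\Eh[U]\,\Eh[f]$ for centered MBEM. In both cases \eqref{eq:vc} puts it within $\Delta$ of $\E[Uf]$, for every $f\in\F$.

Given $Y$, the annotations are independent of $X$, and every function on $\{\pm1\}$ is affine. Since $\E Y=0$, there is therefore a constant $\kappa$ with
\[
\E[U\mid X,Y]=\kappa Y+b .
\]
Condition \eqref{eq:quality} says that $\kappa\pm\E S\ge1-2\beta$, so $\kappa-|b|\ge1-2\beta$. By the optimality of $\wt f$ and then \eqref{eq:risk},
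\begin{align*}
\Delta\;\ge\;\tfrac12\E\big[U(f^*-\wt f)\big]
&=\kappa\big(R(\wt f)-R^*\big)+\tfrac b2\,\E[f^*-\wt f]\\
&\ge\kappa\big(R(\wt f)-R^*\big)-|b|\big(R(\wt f)+R^*\big)\\
&\ge(1-2\beta)\big(R(\wt f)-R^*\big)-2|b|R^* .
\end{align*}
Rearranging proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:conf}}
We may assume $\eta<1$. For $k=\pm1$, the variable
\[
h_k(X,Y)=\I[f(X)\ne Y]-\eta\,\I[Y=k]\in[-1,1]
\]
has mean $R(f)-\eta/2\le-\eta/4-\Delta$. By Hoeffding's inequality, $\Eh h_k\le-\eta/4$ for both $k$, except with probability $2e^{-n\Delta^2/8}$, which is at most $\delta/8$ for $C\ge5$. Condition on examples for which this holds.

Fix $a,k,s$. The $N/4$ variables
\[
\xi_{ij}=\I[w_{ij}=a,\ f(X_i)=k]\,\big(\I[Z_{ij}=s]-\pi^{(a)}_{ks}-\eta\big)
\]
are now independent, with $|\xi_{ij}|\le2$ and $\E\xi_{ij}^2\le4/m$. By \eqref{eq:model},
\[
m\,\E\xi_{ij}=\I[f(X_i)=k]\big(\pi^{(a)}_{Y_is}-\pi^{(a)}_{ks}-\eta\big)\le h_k(X_i,Y_i).
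\]
The inequality is an equality if $f(X_i)=Y_i$, and otherwise $1-\eta$ lies between its two sides. Take $\lambda=\eta/32$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
\[
\mathbb{P}\Big[\sum_{i,j}\xi_{ij}\ge0\Big]\le\prod_{i,j}\E e^{\lambda\xi_{ij}}
\le\exp\Big(\frac N{4m}\big(\lambda\,\Eh h_k+4\lambda^2\big)\Big)
\le\exp\Big(-\frac{N\eta^2}{2^{10}m}\Big)\le\frac{\delta}{2^6m}.
\]
So, except with a further probability $\delta/16$, the sum is negative for all $4m$ triples $(a,k,s)$. A negative sum means that the denominator in \eqref{eq:conf} is nonzero and that $\wt\pi^{(a)}_{ks}<\pi^{(a)}_{ks}+\eta$. The matching lower bounds follow because each row has two entries that sum to one. \qed

\subsection{The remarks following Theorem \ref{thm:main}}\label{app:remarks}
\paragraph{Small $R^*$}
The four steps above remain valid when the $\Delta_t$ are replaced by upper bounds. If $R^*\le\Delta$, then $|\E S_t|\le1$ lets us take $\Delta_1=\Delta_2=3\Delta$. If almost surely some member of $\F$ fits the true labels of the sample, then \eqref{eq:vc}, whose proof applies equally to $U=Y$, gives $R^*\le\Delta/4$.

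\paragraph{The means of the soft labels}
By \eqref{eq:model}, $\E S_1=\frac1m\sum_a(\pi^{(a)}_{-+}-\pi^{(a)}_{+-})$. If the labels were generated by $\wt\pi_1$, then $S_2$ would be the posterior mean of $Y$ and would have mean zero. When $\|\wt\pi_1-\pi\|_\infty\le\epsilon$, the $r$ labels generated by $\wt\pi_1$ and by $\pi$ can be coupled, given $(Y,w)$, to agree except with probability $r\epsilon$. Hence $|\E S_2|\le2r\epsilon$.

\paragraph{Moderate noise}
Define $\gamma,\epsilon,\gamma_1,\epsilon_1$ as published, with $\Delta_1=\Delta_2=\Delta$, and suppose $\alpha,\beta_\epsilon\le3/8$. Condition \eqref{eq:quality} and $|S|\le1$ imply $|\E S|\le\beta$, so Lemma~\ref{lem:learn} gives $R(\wt f)\le(R^*+\Delta)/(1-2\beta)$. For $\beta\le3/8$ this yields
\[
4\big(R(\wt f)+\Delta\big)\le16R^*+\frac{8\Delta}{1-2\beta}.
\]
Lemma~\ref{lem:conf} therefore applies with $\eta=\epsilon$ in the first round and $\eta=\epsilon_1$ in the second.

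\end{document}
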